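# A short proof that Gaussian states can be tested with a constant number of copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure bosonic and fermionic Gaussian states can be tested with a number of copies that is independent of the number of modes. We give a short proof that treats both kinds of particles together. Send the input through a loss channel and regard the square root of the output as a pure state on twice as many modes. As the loss increases, this state moves continuously to the vacuum, and by Hölder's inequality its rejection probability stays at most twice that of the input. It is therefore enough to analyze the test on states that have constant overlap with a Gaussian state. No gradient flow, spectral gap or induction on modes is needed.

## 1 Introduction

Gaussian states describe free bosons and free fermions. They underlie mean-field approximations and many classical simulation algorithms, so one would like to recognize them from few copies. We reprove the following theorem of Briët, Castro-Silva, Walter and Witteveen [1, Theorem 1.1]. It was obtained independently in [2, 3] and, for fermions, in [4].

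**Theorem 1.1 (Constant-copy Gaussianity testing).** *Let $\varepsilon,\delta\in(0,1)$. For any number of bosonic or fermionic modes, there is a test on $O(\varepsilon^{-2}\log\frac1\delta)$ copies of a pure state $\psi$ with two properties. It accepts every Gaussian $\psi$ with certainty. It rejects with probability at least $1-\delta$ whenever $|\langle g|\psi\rangle|^2\le1-\varepsilon^2$ for all pure Gaussian states $g$.*

Nothing is assumed about the parity, mean or energy of $\psi$. The tests are known ones, which check invariance under rotations that mix two copies (fermions) or three copies (bosons). Let $p(\psi)$ be the acceptance probability of one round, and let $F(\psi)=\sup_g|\langle g|\psi\rangle|^2$. We show that
$$1-F(\psi)\le C\,(1-p(\psi)),$$
with $C=24$ for fermions and $C=41$ for bosons.

The hard inputs are those with tiny $F(\psi)$, for which an expansion around a Gaussian state says nothing. We handle them with the following construction.

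**Theorem 1.2 (A path to the vacuum, informal).** *Let $\rho_t$ be the output of the loss channel of transmissivity $\cos^2t$ on input $\psi$, where $\psi$ has even parity in the fermionic case. Regard $\sqrt{\rho_t}$ as a pure state $\phi_t$ on twice as many modes. Then $\phi_t$ is a continuous path from $\psi\otimes\psi^*$ to the vacuum, and $p(\phi_t)\ge p(\psi)^2$ for all $t$.*

### 1.1 Techniques

For the test on $n$ copies, a direct calculation gives
$$1-p\ \ge\ \tfrac13F^{\,n-1}(1-F).$$
This settles the case $F(\psi)\ge1-1/n$. Otherwise, $F(\phi_t)$ starts below $1-1/n$ and ends at $1$, so it equals $1-1/n$ at some time. At that time $\phi_t$ is rejected with constant probability. Since $p(\phi_t)\ge p(\psi)^2$, so is $\psi$.

The path works because loss commutes with rotations of the copies, and so it preserves approximate rotation invariance. It also makes the state mixed. Taking the square root restores purity at the cost of doubling the number of modes, on which none of the bounds depend.

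### 1.2 Prior work

The fermionic test goes back to Bravyi [5]; see also [6]. The three-copy bosonic test is studied by Girardi et al. [7], who prove dimension-free robustness near the Gaussian states.

The proofs in [1, 2, 3] compute a spectral gap for overlapping copies of the test and convert it into a gradient inequality. They then show that the gradient flow converges, bound its length, and identify its limit using the fact that $p=1$ forces Gaussianity. For bosons with nonzero mean, [1] also needs a purity lemma and a second spectral gap. We use none of these steps, and the fact that $p=1$ forces Gaussianity follows from our bound.

The closest work is that of West and Larocca [4], which treats fermions. They combine a local bound, proved with a witness vector, with a continuous path and the intermediate value theorem. We follow this outline. Lemma 3.1 adapts their local bound so that it also covers bosons, and our parity reduction is essentially theirs. Their path is built by induction on the modes, using a lemma that some occupation measurement has an outcome that does not lower the acceptance probability. Our contribution is the path of Theorem 1.2, which replaces that construction by a formula and applies equally to bosons.

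Passing from local to global stability along a path is also an established method for functional inequalities [8, 9]. Lemma 4.1 is a known inequality [10], closely related to that of Araki and Yamagami [11].

Our fermionic constant $24$ is larger than the constant $8$ of [1, 4]. For bosons, [1] obtains $48$ with a four-copy test. These constants only affect the factor hidden in Theorem 1.1.

## 2 Preliminaries

**Fock space.** Let $\mathcal H_m$ be the Fock space of $m$ modes. We write the vector $f(a_1^\dagger,\dots,a_m^\dagger)|0\rangle$ as a power series $f(z)$ in a tuple $z$ of $m$ variables. The variables commute for bosons and anticommute for fermions. Degree is particle number, the vacuum is the constant $1$, and real orthogonal substitutions of the variables act unitarily.

We identify $\mathcal H_m\otimes\mathcal H_{m'}$ with $\mathcal H_{m+m'}$ by $f\otimes g\mapsto f(z)g(w)$. In particular, $\psi^{\otimes n}=\psi(z_1)\cdots\psi(z_n)$, where each $z_i$ is a tuple of $m$ variables. A *state* is a unit vector. A fermionic vector is *even* if it contains only even degrees. Even vectors commute with all others under multiplication.

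**Gaussian states.** A *quadratic Hamiltonian* $H$ is a Hermitian polynomial of degree at most two in the ladder operators $a_j,a_j^\dagger$, without linear terms in the fermionic case. Such operators are essentially self-adjoint on the polynomials. A *Gaussian unitary* is a finite product of unitaries $e^{-iH}$.

The *Gaussian states* are the states $V|0\rangle$ with $V$ a Gaussian unitary. For fermions they also include the odd states $c_1V|0\rangle$, where $c_1=a_1+a_1^\dagger$. The function $F$ is invariant under Gaussian unitaries, and it is continuous because $\sqrt F$ is $1$-Lipschitz.

We use one standard closure property. Let $G$ be a Gaussian state on $2m$ modes, and measure the positions (bosons) or occupation numbers (fermions) of the last $m$ modes. For each outcome $y$, the remaining unnormalized vector $G_y\in\mathcal H_m$ is a multiple of a Gaussian state. For bosons, this is because fixing some arguments of a Gaussian wave function leaves a Gaussian wave function. For fermions, see [5, 12].

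For states $\psi,\varphi\in\mathcal H_m$, the Cauchy–Schwarz inequality then gives
$$|\langle G|\psi\otimes\varphi\rangle|^2\le\int|\langle G_y|\psi\rangle|^2\,dy\le F(\psi)\int\|G_y\|^2\,dy=F(\psi),$$
with sums in place of integrals for fermions. Hence
$$F(\psi\otimes\varphi)\le F(\psi).\tag{2.1}$$

**The tests.** For fermions, let $n=2$ and let $R_\theta$ be the rotation of $\mathbb R^2$ by $\theta$. For bosons, let $n=3$ and let $R_\theta$ be the rotation of $\mathbb R^3$ by $\theta$ about the axis $(1,1,1)$. In both cases,
$$(R_\theta)_{11}=1-q+q\cos\theta,\qquad q=2/n\ge1/3.\tag{2.2}$$

Let $U_\theta=e^{i\theta L}$ be the unitary on $\mathcal H_m^{\otimes n}$ that substitutes $z_i\mapsto\sum_l(R_\theta)_{il}z_l$. It preserves the finite-dimensional subspaces of fixed total degree. The test measures the projection $P=\int_0^{2\pi}U_\theta\frac{d\theta}{2\pi}$ onto $\ker L$. Its acceptance probability is
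$$p(\psi)=\int_0^{2\pi}A_\theta(\psi)\,\frac{d\theta}{2\pi},\qquad A_\theta(\psi):=\langle\psi^{\otimes n}|U_\theta|\psi^{\otimes n}\rangle.\tag{2.3}$$
We use the same notation for every number of modes.

**Lemma 2.1.** *For every Gaussian unitary $V$ we have $A_\theta(V\psi)=A_\theta(\psi)$. In particular, $p(V|0\rangle)=1$.*

*Proof.* Let $b,b'$ be ladder operators, and let $b_i,b_i'$ be their versions for the $i$th copy. Conjugation by $U_\theta$ mixes these versions by the orthogonal matrix $R_\theta$, so it fixes $\sum_ib_ib_i'$. For bosons it also fixes $\sum_ib_i$, because $R_\theta$ fixes the all-ones vector. Thus $U_\theta$ commutes with the generator $\sum_iH_i$ of $(e^{-iH})^{\otimes n}$, and hence with $V^{\otimes n}$. The last claim follows because $U_\theta$ fixes the vacuum. ∎

*In Sections 3 and 4, fermionic states are assumed to be even.* Section 5 removes this assumption.

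## 3 Robustness near the Gaussian states

**Lemma 3.1.** *Every state $\psi$ satisfies $1-p(\psi)\ge\frac13F(\psi)^{n-1}(1-F(\psi))$.*

*Proof.* Write $\psi=\alpha+\sum_{k\ge1}\psi_k$, with $\psi_k$ of degree $k$ and the phase chosen so that $\alpha\ge0$. Put $\beta=\|\psi_1+\psi_2\|$. We first show that
$$\alpha^{n-1}\sqrt{(1-\alpha^2)/3}\ \le\ \sqrt{1-p(\psi)}+\sqrt{n-1}\,\beta.\tag{3.1}$$

Let $f_k=\psi_k(z_1)\in\mathcal H_m^{\otimes n}$. By (2.2), the part of $U_\theta f_k$ that does not involve $z_2,\dots,z_n$ is $f_k$ times
$$(1-q+q\cos\theta)^k=1-kq\,\frac{\theta^2}{2}+\bigl(kq+3k(k-1)q^2\bigr)\frac{\theta^4}{24}+O(\theta^6).$$
The second-order term shows that the corresponding part of $L^2f_k$ is $kqf_k$. The fourth-order term, together with $q\ge1/3$, shows that
$$\|L^2f_k\|^2=\langle f_k|L^4|f_k\rangle=\bigl(kq+3k(k-1)q^2\bigr)\|\psi_k\|^2\le3(kq)^2\|\psi_k\|^2.$$

Define
$$v=\sum_{k\ge1}\frac{L^2f_k}{kq}.$$
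The summands have different degrees and lie in the range of $L$. Hence $\|v\|^2\le3(1-\alpha^2)$ and $Pv=0$. The latter implies $|\langle v|\psi^{\otimes n}\rangle|\le\|v\|\sqrt{1-p(\psi)}$.

Since $L$ moves one particle at a time, we have an orthogonal decomposition $v=\sum_kf_k+v'$, where every monomial of $v'$ has total degree one or two in $z_2,\dots,z_n$. The component of $\psi^{\otimes n}$ on such monomials has squared norm at most $(n-1)\beta^2$. Therefore
$$\alpha^{n-1}(1-\alpha^2)=\langle v-v'|\psi^{\otimes n}\rangle\le\|v\|\left(\sqrt{1-p(\psi)}+\sqrt{n-1}\,\beta\right),$$
which proves (3.1).

By applying Gaussian unitaries to $\psi$, which changes neither $p$ nor $F$, we can make $\alpha$ tend to $\sqrt{F(\psi)}$. It remains to check that $\beta$ then tends to zero.

If $\beta>0$, let $u=(\psi_1+\psi_2)/\beta$ and $B=u(a^\dagger)-u(a^\dagger)^\dagger$. The state $g_s=e^{sB}|0\rangle$ is Gaussian; for fermions, recall that $\psi_1=0$. Taylor's theorem gives
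$$\|g_s-1-su\|\le\tfrac12s^2\,\|B^2|0\rangle\|\le Ks^2,$$
where $K>0$ depends only on $m$. Hence $\sqrt{F(\psi)}\ge\operatorname{Re}\langle g_s|\psi\rangle\ge\alpha+s\beta-Ks^2$. Taking $s=\beta/(2K)$ gives $\beta^2\le4K(\sqrt{F(\psi)}-\alpha)\to0$. The lemma follows by passing to the limit in (3.1). ∎

## 4 A path to the vacuum

Write $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$, and let $\|\cdot\|_r$ denote the Schatten norms.

**Lemma 4.1** (cf. [10, 11]). *If $\|X\|_2=\|Y\|_2=1$, then $\bigl\langle\sqrt{XX^\dagger},\sqrt{YY^\dagger}\bigr\rangle\ge|\langle X,Y\rangle|^2$.*

*Proof.* Let $\rho=XX^\dagger$ and $\sigma=YY^\dagger$. The polar decomposition and Hölder's inequality give
$$|\langle X,Y\rangle|\le\|\rho^{1/2}\sigma^{1/2}\|_1\le\|\rho^{1/4}\|_4\,\|\rho^{1/4}\sigma^{1/4}\|_2\,\|\sigma^{1/4}\|_4=\langle\sqrt\rho,\sqrt\sigma\rangle^{1/2}.\qquad∎$$

Next we identify operators with vectors on twice as many modes. Let $g^*$ be obtained from $g$ by conjugating the coefficients and reversing the order of the variables in each monomial. The map
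$$\kappa:\ |f\rangle\langle g|\ \mapsto\ f(z)\,g^*(w)$$
extends to a unitary from the Hilbert–Schmidt operators on $\mathcal H_m$ onto $\mathcal H_{2m}$. For fermions, $\kappa(M)$ is even exactly when $M$ commutes with parity, and we only consider such $M$.

On $n$ copies, we have
$$\kappa(U_\theta XU_\theta^\dagger)=U_\theta\,\kappa(X)\qquad\text{and}\qquad\kappa(M^{\otimes n})=\kappa(M)^{\otimes n}.$$
The first identity holds because $*$ commutes with real substitutions. The second is immediate for bosons. For fermions, expand $M$ in terms $|f\rangle\langle g|$ with $f$ and $g$ of equal parity. Then
$$\kappa\bigl(|f_1\otimes f_2\rangle\langle g_1\otimes g_2|\bigr)=f_1(z_1)\,\bigl[f_2(z_2)g_2^*(w_2)\bigr]\,g_1^*(w_1),$$
and the bracket is even, so it moves to the right without a sign. The two identities together give
$$A_\theta(\kappa(M))=\bigl\langle M^{\otimes n},\,U_\theta M^{\otimes n}U_\theta^\dagger\bigr\rangle.\tag{4.1}$$

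**Theorem 4.2 (A path to the vacuum).** *For every state $\psi\in\mathcal H_m$ there is a continuous path of states $\phi_t\in\mathcal H_{2m}$, $0\le t\le\pi/2$, even in the fermionic case, such that*
$$\phi_0=\psi\otimes\psi^*,\qquad\phi_{\pi/2}=|0\rangle,\qquad p(\phi_t)\ge p(\psi)^2.$$

*Proof.* Set
$$\chi_t=\psi(z\cos t+w\sin t),\qquad M_t=\kappa^{-1}(\chi_t),\qquad\phi_t=\kappa\Bigl(\sqrt{M_tM_t^\dagger}\Bigr).$$
Each $\phi_t$ is a unit vector. For fermions it is even, because $M_t$ commutes with parity. The endpoints are as claimed, since $M_0=|\psi\rangle\langle0|$ and $M_{\pi/2}=|0\rangle\langle\psi^*|$. The path $\chi_t$ is continuous, and Lemma 4.1 gives $\langle\phi_s|\phi_t\rangle\ge|\langle\chi_s|\chi_t\rangle|^2$, so $\phi_t$ is continuous too.

The state $\chi_t$ is obtained from $\psi\otimes|0\rangle$ by a beam splitter, which is a Gaussian unitary. Thus $A_\theta(\chi_t)=A_\theta(\psi)$ by Lemma 2.1. Now apply Lemma 4.1 to $X=M_t^{\otimes n}$ and $Y=U_\theta XU_\theta^\dagger$. By (4.1), the result is
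$$A_\theta(\phi_t)\ge|A_\theta(\chi_t)|^2=|A_\theta(\psi)|^2.$$
Averaging over $\theta$ and using Cauchy–Schwarz in (2.3) gives $p(\phi_t)\ge p(\psi)^2$. ∎

**Theorem 4.3 (Global robustness).** *Every state $\psi$ satisfies*
$$1-F(\psi)\le C_n\,(1-p(\psi)),\qquad C_n=\frac{6n}{(1-1/n)^{n-1}}.$$

*Proof.* If $F(\psi)\ge1-1/n$, this follows from Lemma 3.1. Otherwise $F(\phi_0)<1-1/n$ by (2.1), while $F(\phi_{\pi/2})=1$. By continuity, $F(\phi_t)=1-1/n$ for some $t$. Applying Lemma 3.1 to this $\phi_t$, we get
$$2(1-p(\psi))\ge1-p(\psi)^2\ge1-p(\phi_t)\ge\frac{(1-1/n)^{n-1}}{3n}=\frac2{C_n}.$$
Hence $C_n(1-p(\psi))\ge1\ge1-F(\psi)$. ∎

## 5 Testing fermionic Gaussian states

Let $\Pi$ be the parity operator. Under our identification, the annihilation operators of the two copies are $a_j\otimes I$ and $\Pi\otimes a_j$. Differentiating $U_\theta$ therefore gives $iL=-\frac12(\Pi\otimes I)\Lambda$, where
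$$\Lambda=2\sum_{j=1}^m\bigl(a_j^\dagger\otimes a_j+a_j\otimes a_j^\dagger\bigr)=\sum_{\mu=1}^{2m}c_\mu\otimes c_\mu.$$
Here $c_{2j-1}=a_j^\dagger+a_j$ and $c_{2j}=i(a_j^\dagger-a_j)$ are the Majorana operators. So $P$ is the projection onto $\ker\Lambda$, which is the test analyzed in [1–4].

**Theorem 5.1.** *Let $\psi$ be any fermionic state, not necessarily of definite parity. If $\psi$ is Gaussian, then $p(\psi)=1$. In general, $1-F(\psi)\le24\,(1-p(\psi))$.*

*Proof.* The unitary $c_1\otimes c_1$ commutes with $\Lambda$, and $c_1$ exchanges the even and odd Gaussian states. So $p$ and $F$ are invariant under $c_1$. With Lemma 2.1, this proves the first claim. It also lets us assume that
$$\psi=\sqrt\lambda\,\psi_++\sqrt{1-\lambda}\,\psi_-,\qquad\lambda\ge\tfrac12,$$
where $\psi_+$ is an even state and $\psi_-$ is an odd state.

The operators $\Pi\otimes I$ and $I\otimes\Pi$ anticommute with $\Lambda$, so they commute with $P$. Since $U_\pi=\Pi\otimes\Pi$, the test always rejects two copies of opposite parity. Hence $p(\psi)=\lambda^2p(\psi_+)+(1-\lambda)^2p(\psi_-)$. With $\tau=1-p(\psi_+)\le1$, it follows that
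$$1-p(\psi)\ge2\lambda(1-\lambda)+\lambda^2\tau\ge\lambda(1-\lambda)+\lambda\tau.$$
Theorem 4.3 applies to $\psi_+$ with $C_2=24$. Using $\lambda\ge\frac12$, we conclude that
$$1-F(\psi)\le1-\lambda F(\psi_+)\le(1-\lambda)+24\lambda\tau\le24\,(1-p(\psi)).\qquad∎$$

## 6 Testing bosonic Gaussian states

### 6.1 Gaussian states of arbitrary mean

For bosons, Lemma 2.1 and Theorem 4.3 already apply to all states, and $C_3=81/2$. This gives the following.

**Theorem 6.1.** *Let $\psi$ be any bosonic state. If $\psi$ is Gaussian, then $p(\psi)=1$. In general, $1-F(\psi)\le41\,(1-p(\psi))$.*

*Proof of Theorem 1.1.* Measure $\{P,I-P\}$ on $N=\lceil41\varepsilon^{-2}\ln\frac1\delta\rceil$ disjoint groups of $n\le3$ copies, and accept if all rounds accept. By Theorems 5.1 and 6.1, Gaussian states always pass. A state with $F(\psi)\le1-\varepsilon^2$ passes with probability at most $(1-\varepsilon^2/41)^N\le\delta$. ∎

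### 6.2 Other bosonic tests

The argument also covers the three bosonic tests analyzed in [1]. This is not needed for Theorem 1.1.

*The four-copy test.* Take $n=4$, and let $R_\theta$ rotate the plane spanned by $(1,-1,0,0)$ and $(0,0,1,-1)$. It fixes the all-ones vector and satisfies (2.2). The proof applies unchanged and gives $C_4<57$.

*Mean-zero states.* Take $n=2$, and exclude linear terms from the quadratic Hamiltonians. In Lemma 3.1, the vector $v'$ now has degree exactly two in $z_2$, so we may use $\psi_2$ in place of $\psi_1+\psi_2$.

Instead of (2.1), Theorem 4.3 only needs that $F(\psi)<\frac12$ implies $F(\psi\otimes\psi^*)\le\frac12$. To see this, let $\sigma$ be the first marginal of a mean-zero Gaussian state $G$, with two largest eigenvalues $\lambda_0\ge\lambda_1$. By Williamson's normal form [13], $\sigma$ has a top eigenvector that is a mean-zero Gaussian state. Thus
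$$|\langle G|\psi\otimes\psi^*\rangle|^2\le\langle\psi|\sigma|\psi\rangle\le\lambda_1+(\lambda_0-\lambda_1)F(\psi)\le\tfrac12.$$
The resulting constant is $24$.

*Coherent states.* This test accepts if the difference modes of two copies are empty. Suppose that it rejects $\psi$ with probability $\tau$. Empty difference modes are invariant under the four-copy rotations, so the four-copy test accepts with probability at least $(1-\tau)^2$. Hence $\psi$ is within $O(\sqrt\tau)$ in norm of a Gaussian state $D\gamma$, where $D$ is a displacement and $\gamma$ has mean zero.

The square root of the rejection probability is $2$-Lipschitz, so $D\gamma$ fails the coherent-state test with probability $O(\tau)$. That probability equals $1-|\langle0|\gamma\rangle|^2$, because the difference modes of $(D\gamma)^{\otimes2}$ are in the state $\gamma$. So $\psi$ is within $O(\sqrt\tau)$ of the coherent state $D|0\rangle$, up to a phase.
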